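# Failure and repair of the convergence theorem for the approximated gradient method for Elman networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Li and Wu asserted that the approximated gradient method for Elman networks is monotone and convergent when the weights are bounded, the learning rate is small and, for convergence of the weights, the stationary set is finite. We show that this theorem is false. For a network with one hidden tanh neuron and a fixed finite training set, all four of its conclusions fail, for an open set of initial weights and every sufficiently small learning rate. Under an additional alignment condition, the four conclusions are recovered by a short proof. A two-sample example shows the loss of monotonicity by hand.

*Key words:* Elman network; Approximated gradient method; Counterexample; Convergence

## 1 Introduction

An Elman network [4] feeds its hidden state back into its hidden layer. The approximated gradient method trains such a network while ignoring the dependence of the previous hidden state on the weights. According to Theorem 6 of Xu, Li and Wu [13], bounded weights and a small learning rate make the error decrease and the approximated gradient vanish in the limit. Our starting point was to simplify the proof of that theorem at full strength. **This cannot be done, because the theorem is false.** We disprove each of its conclusions, and then give a short proof of a corrected statement with one more hypothesis.

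Truncated gradients are known to be unreliable. The closest example we know is that of Tallec and Ollivier [11], in which truncation gives the gradient of a linear recurrent model the wrong sign and the training diverges. A related phenomenon is the spiral divergence of temporal-difference learning [12]. Divergence does not contradict [13], where the weights are assumed bounded, and we are not aware of an earlier counterexample under the assumptions of that paper. On the positive side, convergence under alignment or bias conditions goes back to Polyak and Tsypkin [9]; see also [2] and, for truncated backpropagation, [1,10]. Our corrected theorem applies this classical argument, and we claim no novelty for its method.

Sections 2 and 3 fix the network and the algorithm. Section 4 locates the error in [13] and states our theorems. Section 5 contains the two-sample example, and Section 6 concludes. The remaining proofs are in the Appendix.

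## 2 Structure of Elman networks

We use the notation of [13]. The network has $N$ inputs, $M$ hidden neurons and one output. Its input, recurrent and output weights are $V_I\in\mathbb R^{M\times N}$, $V_R\in\mathbb R^{M\times M}$ and $w_0\in\mathbb R^M$. Let $w_1$ be the vector of stacked columns of $(V_I,V_R)$, and let $w=(w_0,w_1)$. Norms are Euclidean for vectors and spectral for matrices.

Given a transfer function $g$, let $G$ apply $g$ componentwise, and let $G'$ be its diagonal Jacobian. Starting from $y(0)=0$, the inputs $x(t)$ produce

$$s(t)=V_Ix(t)+V_Ry(t-1),\qquad y(t)=G(s(t)),\qquad z(t)=g(w_0\cdot y(t)).\tag{1}$$

The column vector with blocks $x(t)$ and $y(t-1)$ is denoted by $u(t)$.

## 3 Approximated gradient learning algorithm

For training samples $\{x(t),O(t)\}_{t=1}^Q$, put

$$E(w)=\frac12\sum_{t=1}^Q(O(t)-z(t))^2,\qquad d(t)=(O(t)-z(t))\,g'(w_0\cdot y(t)).$$

The approximated gradient $p=(p_0,p_1)$ is

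$$p_0=-\sum_{t=1}^Qd(t)y(t),\qquad p_1=-\sum_{t=1}^Qd(t)\,u(t)\otimes\big(G'(s(t))w_0\big),\tag{2}$$

where $\otimes$ is the Kronecker product. By the chain rule, the neglected part of the gradient is $q=\nabla E-p=(0,q_1)$, with

$$q_1=-\sum_{t=1}^Qd(t)\Big[\frac{\partial y(t-1)}{\partial w_1}\Big]^TV_R^TG'(s(t))w_0.\tag{3}$$

With a constant learning rate $\eta\in(0,1)$, the algorithm is

$$\Delta w^k=w^{k+1}-w^k=-\eta\,p(w^k),\qquad k=0,1,2,\dots\tag{4}$$

Both of our counterexamples have $N=M=1$ and $g=\tanh$. In this case we write $w=(w_0,V_I,V_R)=(c,a,r)$, and (2) becomes

$$(p_c,p_a,p_r)=-\sum_{t=1}^Qd(t)\big(y(t),\ c\,g'(s(t))x(t),\ c\,g'(s(t))y(t-1)\big).\tag{5}$$

The Landau symbol is written $\mathcal O$, to distinguish it from the targets $O(t)$.

## 4 Main results

The assumptions of [13] are these.

**Assumption (A1)** The functions $g,g',g''$ are bounded on $\mathbb R$.

**Assumption (A2)** There is $R$ such that $\|w_0^k\|\le R$ and $\|V_R^k\|\le R$ for all $k$.

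**Assumption (A3)** The sequence $\{w^k\}$ lies in a closed bounded region $\Phi$ for which $\Phi_0=\{w\in\Phi:p(w)=0\}$ is finite.

Theorem 6 of [13] asserts that, for $\eta$ below a positive threshold $1/C$, Assumptions (A1) and (A2) imply

- (a) $E(w^{k+1})\le E(w^k)$ for all $k$;
- (b) $E(w^k)$ converges to some $E^*\ge0$;
- (c) $\|\Delta w^k\|\to0$ and $\|p(w^k)\|\to0$;

and that adding (A3) gives

- (d) $w^k$ converges to a point of $\Phi_0$.

**Remark 1** The estimates (27)–(35) of [13] yield only

$$E(w^{k+1})-E(w^k)\le-\Big(\frac1\eta-C\Big)\|\Delta w^k\|^2+C\|\Delta w^k\|,$$

with $C$ determined by the network size, $g$, the samples and $R$. Inequality (36) of that paper states instead that

$$E(w^{k+1})-E(w^k)\le-\Big(\frac1\eta-C\Big)\big(\|\Delta w^k\|^2+\|\Delta w^k\|\big).\tag{6}$$

The extra term $-\|\Delta w^k\|/\eta$ is unjustified. If (6) with $C<1/\eta$ is taken as a *hypothesis*, then summation gives $\sum_k\|\Delta w^k\|<\infty$, and (a)–(d) follow at once. That reading assumes the descent which was to be proved.

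Our first theorem shows that no choice of threshold saves any of the conclusions, even if the threshold may depend on the initial weights.

**Theorem 2** *Let $N=M=1$, $g=\tanh$ and $R>0$. There exist a finite training set with targets in $(-1,1)$, a compact region $\Phi\subset\{\|w\|\le R\}$ containing no zero of $p$, a nonempty open set $U\subset\Phi$, and numbers $\eta_0>0$ and $E_-<E_+$ with the following property. For every $w^0\in U$ and every $\eta\in(0,\eta_0]$:*

1. *$w^k\in\Phi$ for all $k$;*
2. *each of the inequalities $E(w^k)<E_-$ and $E(w^k)>E_+$ holds for infinitely many $k$.*

*Consequently, (A1)–(A3) hold with bounds independent of $\eta$, and each of (a), (b), (c), (d) fails.*

**Remark 3** Since $R$ is arbitrary, requiring small weights or a contractive recurrence does not repair the theorem. Two other features of the example are also inessential.

First, its inputs are large. Replace $x(t)$ by $x(t)e$, where $e=N^{-1/2}(1,\dots,1)^T$. Then $(w_0,V_Ie,V_R)$ obeys the same iteration and the rest of $V_I$ is constant. For large $N$, all inputs lie in $[-1,1]^N$.

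Second, $\Phi_0$ is empty. Take $w'\in\Phi$ and a zero $\bar w$ of $p$ nearest to $w'$, which exists because $p(0)=0$. Adjoin to $\Phi$ the closed ball with center $(3w'+\bar w)/4$ and radius $3\|\bar w-w'\|/4$. The enlarged region has $\Phi_0=\{\bar w\}$.

The theorem can be repaired by an alignment condition of the type used in [9].

**Assumption (A4)** There is $\gamma>0$ such that $\nabla E(w^k)\cdot p(w^k)\ge\gamma\|p(w^k)\|^2$ for all $k$.

**Theorem 4** *Assume (A1) and (A2). There is $L>0$, depending only on the network size, $g$, the samples and $R$, for which the following statements hold.*

1. *If (A4) holds and $\eta<2\gamma/L$, then (a), (b) and (c) hold. If (A3) holds too, so does (d).*
2. *Conversely, if $E(w^{k+1})\le E(w^k)-\beta\eta\|p(w^k)\|^2$ for all $k$, with $\beta>L\eta/2$, then (A4) holds.*
3. *Without (A4), if $\eta\le1/(2L)$, then for every $n\ge1$,*

$$\frac1n\sum_{k<n}\|p(w^k)\|^2\le\frac{4E(w^0)}{\eta n}+\frac2n\sum_{k<n}\|q(w^k)\|^2.$$

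By part 2 with $\beta=1-C\eta$, every run that satisfies (6) with $\eta<1/(C+L/2)$ satisfies (A4). Part 3 is the usual kind of estimate for biased gradients (cf. [2]). The next criterion verifies (A4) from the forward pass alone. It can apply only when $M\ge Q$.

**Proposition 5** *Assume (A1). At a given $w$, put $\kappa=\sup|g'|$, $\rho=\kappa\|V_R\|$ and $Y=(y(1),\dots,y(Q))$. Suppose that $\rho<1$, and that $\|Y\xi\|\ge\sigma\|\xi\|$ for all $\xi\in\mathbb R^Q$, where $\sigma>0$. Then*

$$\nabla E\cdot p\ge\Big(1-\frac b{2\sigma}\Big)\|p\|^2,\qquad b=\frac{\kappa\rho\sqrt Q}{1-\rho}\,\|w_0\|\max_t\|u(t)\|.$$

## 5 A two-sample example

This section refutes (a) independently of Theorem 2. Take $N=M=1$, $g=\tanh$ and

$$x(1)=1,\qquad x(2)=-1,\qquad O(1)=O(2)=0.$$

We first check that the weights stay bounded. By (5),

$$w\cdot p=\sum_t(-d(t))\big(cy(t)+g'(s(t))\,cs(t)\big).$$

The numbers $-d(t)$, $cy(t)$ and $cs(t)$ have the same sign, and $|cy(t)|\ge|z(t)|\ge|d(t)|$. Hence $w\cdot p\ge\sum_td(t)^2$. If $\|w\|\le4$, each vector multiplying $d(t)$ in (5) has squared norm at most $33$, so $\|p\|^2\le66\sum_td(t)^2$. Therefore

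$$\|w-\eta p\|^2\le\|w\|^2-\eta(2-66\eta)\sum_td(t)^2.$$

Thus (A2) holds with $R=4$ whenever $\|w^0\|\le4$ and $\eta\le1/33$.

Now take $w^0=(1,a,3)$ with $a>0$ small. Then $z(1)=a+\mathcal O(a^3)$ and $z(2)=2a+\mathcal O(a^3)$, and

$$\frac{\partial E}{\partial a}=5a+\mathcal O(a^3),\qquad p_a=a-2a+\mathcal O(a^3).$$

The $c$- and $r$-components of both $\nabla E$ and $p$ are $\mathcal O(a^2)$. It follows that $\nabla E\cdot p=-5a^2+\mathcal O(a^4)$. Fix $a\in(0,1)$ for which this is negative. Then $E(w^1)>E(w^0)$ for every sufficiently small $\eta>0$, although (A1) and (A2) hold.

## 6 Conclusion

Bounded weights and a small learning rate guarantee neither monotonicity nor convergence of the approximated gradient method. With a single hidden neuron, the weights can follow an oscillator forever, and the error oscillates with them. The conclusions of [13] become true under the additional Assumption (A4), and they then follow from one smoothness estimate.

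## Appendix

We prove three lemmas and then the statements of Section 4. Theorem 4 uses only the first lemma, and Theorem 2 uses only the other two. No result of [13] is used.

**Lemma 6** *Under (A1), $\nabla E$ is Lipschitz on the convex set $\Omega=\{w:\|w_0\|\le R,\ \|V_R\|\le R\}$.*

**Proof.** Let $\mathcal B$ be the algebra of bounded Lipschitz functions on $\Omega$, with membership understood entrywise. It contains $w_0$ and $V_R$. By (A1), it contains $g\circ f$ and $g'\circ f$ for every Lipschitz $f$, bounded or not.

Let $\partial$ denote the derivative with respect to any one weight. Suppose that $y(t-1)$ and all $\partial y(t-1)$ lie in $\mathcal B$, as they do for $t=1$. Then

$$\partial s(t)=(\partial V_I)x(t)+(\partial V_R)y(t-1)+V_R\,\partial y(t-1)\in\mathcal B.$$

So $s(t)$ is Lipschitz, and both $y(t)$ and $\partial y(t)=G'(s(t))\partial s(t)$ lie in $\mathcal B$. By induction this holds for all $t$. Hence $\partial E=-\sum_td(t)\,\partial(w_0\cdot y(t))\in\mathcal B$. $\square$

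The next proof uses the annihilating-measure argument familiar from Cybenko [3].

**Lemma 7** *Let $g=\tanh$, let $f\in\{g,g',g''\}$, and let $I\subset(0,\infty)$ be a compact interval. The functions $\alpha\mapsto f(\xi\alpha)$, $\xi>0$, span a dense subspace of $C(I)$.*

**Proof.** By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ on $I$ annihilating these functions is zero. All odd Taylor coefficients of $\tan$ are positive, since $\tan'=1+\tan^2$, so those of $\tanh$ are nonzero. Thus, near zero, $f(s)=\sum_{j\ge0}b_js^{2j+i}$, with a fixed $i\in\{0,1\}$ and every $b_j\ne0$.

Termwise integration for small $\xi$ gives $\int\alpha^{2j+i}\,d\nu=0$ for all $j\ge0$. Polynomials in $\alpha^2$ are dense in $C(I)$, and $\alpha^i>0$ on $I$. Hence $\nu=0$. $\square$

For the third lemma, consider the van der Pol field

$$F(\zeta)=(\chi-\chi^3+v,\ -\chi),\qquad\zeta=(\chi,v)\in\mathbb R^2.$$

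We use the following classical fact ([5, Chapter 10], [8, Section 3.8]): *the equation $\dot\zeta=F(\zeta)$ has an asymptotically stable periodic orbit $\Gamma$ surrounding the origin.* Write $\Gamma_\delta$ for the closed $\delta$-neighborhood of $\Gamma$. By asymptotic stability and compactness, for small $\delta$ the solutions starting in $\Gamma_\delta$ stay in a prescribed neighborhood of $\Gamma$ and approach $\Gamma$ uniformly.

Fix a closed annulus $K$ centered at the origin, with $0\notin K$ and $\Gamma\subset\operatorname{int}K$. Put $H(\zeta)=\chi v$. The argument below is the standard one for the persistence of attracting sets under discretization (cf. [6]).

**Lemma 8** *There are $\delta,\mu,h_0>0$, with $\Gamma_\delta\subset K$ and $\|F\|>\mu$ on $K$, such that the following holds. Let $0<h\le h_0$, and let $\{\zeta^k\}$ satisfy $\zeta^0\in\Gamma_\delta$ and*

$$\|\zeta^{k+1}-\zeta^k-hF(\zeta^k)\|\le h\mu\quad\text{whenever }\zeta^0,\dots,\zeta^k\in K.\tag{7}$$

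*Then all $\zeta^k$ lie in $K$, and each of $H(\zeta^k)>2\mu$ and $H(\zeta^k)<-2\mu$ holds infinitely often.*

**Proof.** Since $\Gamma$ surrounds the origin, there is $\theta>0$ with $\max_\Gamma H>2\theta$ and $\min_\Gamma H<-2\theta$. Choose $\delta$ small and then $T$ large, exceeding the period of $\Gamma$. By stability and continuous dependence, we may arrange that every solution $\zeta(\tau)$ starting in $\Gamma_\delta$

- stays in a fixed compact subset of $\operatorname{int}K$;
- lies in $\Gamma_{\delta/2}$ for all $\tau\ge T$;
- has $H>2\theta$ at one time in $[0,T]$, and $H<-2\theta$ at another.

Let $h\le1$, $\ell=\lceil T/h\rceil$, $\zeta(0)=\zeta^0$ and $e_k=\|\zeta^k-\zeta(kh)\|$. As long as $\zeta^0,\dots,\zeta^k\in K$, inequality (7) and Taylor's formula give

$$e_{k+1}\le(1+C_1h)e_k+h\mu+C_1h^2,$$

where $C_1$ depends only on $F$ and $K$. Since $e_0=0$, for $k<\ell$ this yields $e_{k+1}\le C_2(\mu+h)$, with $C_2$ depending only on $C_1$ and $T$.

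For small enough $\mu$ and $h_0$, the first property and induction now show that $\zeta^0,\dots,\zeta^\ell\in K$. The second gives $\zeta^\ell\in\Gamma_\delta$. Every time in $[0,T]$ is within $h$ of some $kh$ with $k\le\ell$, so the third gives $H>\theta$ at one of these iterates and $H<-\theta$ at another. These choices are uniform over $\zeta^0\in\Gamma_\delta$, so the argument repeats from $\zeta^\ell,\zeta^{2\ell},\dots$

Finally, decrease $\mu$ until $2\mu\le\theta$ and $\mu<\min_K\|F\|$. This is possible because $F$ vanishes only at the origin. $\square$

**Proof of Theorem 2.** We choose samples that hold $c$ almost constant and make a rescaling of $(a,r)$ satisfy (7).

*Step 1: the samples.* Take $\delta,\mu,h_0$ from Lemma 8. Fix $\alpha_0$ so that $\alpha:=\alpha_0+\chi\ge1$ on $K$. By Lemma 7, the functions $\chi-\chi^3$, $1$ and $-\chi$ can be uniformly approximated on $K$ by sums

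$$A=\sum_{j=1}^JA_j\xi_j\,g'(\xi_j\alpha),\qquad B=\sum_{j=1}^JB_j\xi_j\,g''(\xi_j\alpha),\qquad D=\sum_{j=1}^JD_j\,g(\xi_j\alpha),$$

respectively. Allowing zero coefficients, we may use the same $\xi_j>0$ in all three. Fix approximations so accurate that, on $K$,

$$\|(A+vB,\ D)-F\|\le\mu/2,\qquad|vD+H|\le\mu/2.\tag{8}$$

Let $m$ be a large integer and $\epsilon=1/m$. The training sequence begins with $J$ blocks of five samples, the $j$th block being as follows.

| Position | Input $x$ | Target $O$ |
|---|---|---|
| 1 | $m^3$ | $0$ |
| 2 | $m^2\xi_j$ | $(\epsilon^4A_j+\epsilon^3B_j)/2$ |
| 3 | $-m^3$ | $0$ |
| 4 | $m^2\xi_j$ | $(\epsilon^4A_j-\epsilon^3B_j)/2$ |
| 5 | $0$ | $\epsilon D_j$ |

It ends with a *tail* of $m^6$ samples, each with input $m^3$ and target $g(\epsilon^5)$. Introduce coordinates $\zeta=(\chi,v)$ by $a=\epsilon^2(\alpha_0+\chi)$ and $r=\epsilon v$, and set

$$\Phi=\{w:|c-\epsilon^5|\le\epsilon^7,\ \zeta\in K\},\qquad U=\{w:|c-\epsilon^5|<\epsilon^7,\ \operatorname{dist}(\zeta,\Gamma)<\delta\}.$$

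For large $m$, the targets lie in $(-1,1)$ and $\Phi\subset\{\|w\|\le R\}$. All estimates in Steps 2–4 are uniform on $\Phi$ as $m\to\infty$, and none involves $\eta$.

*Step 2: the hidden states.* At positions 1 and 3 and in the tail, $s(t)=\pm m\alpha+\mathcal O(\epsilon)$. Hence

$$y(t)=\pm1+\mathcal O(e^{-2m}),\qquad g'(s(t))=\mathcal O(e^{-2m}),$$

where the sign is that of the input. These samples contribute a total of $\mathcal O(m^9e^{-2m})$ to $p_a/c$ and $p_r/c$, which is smaller than any power of $\epsilon$.

At positions 2 and 4, with the signs $+$ and $-$ respectively, we have $s(t)=\xi_j\alpha\pm\epsilon v+\mathcal O(e^{-2m})$. Therefore

$$y(t)=g(\xi_j\alpha)+\mathcal O(\epsilon),\qquad g'(s(t))=g'(\xi_j\alpha)\pm\epsilon v\,g''(\xi_j\alpha)+\mathcal O(\epsilon^2).\tag{9}$$

At position 5 we have $s(t)=\epsilon v\,y(t-1)$, so

$$y(t)=\epsilon v\,g(\xi_j\alpha)+\mathcal O(\epsilon^2),\qquad g'(s(t))=1+\mathcal O(\epsilon^2).\tag{10}$$

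Since $c=\mathcal O(\epsilon^5)$, every block sample satisfies

$$z(t)=cy(t)+\mathcal O(\epsilon^{15}),\qquad d(t)=O(t)+\mathcal O(\epsilon^5).\tag{11}$$

The targets at positions 1–4 are $\mathcal O(\epsilon^3)$. Thus (10) also gives

$$\sum_{\text{blocks}}O(t)y(t)=\epsilon^2vD+\mathcal O(\epsilon^3).\tag{12}$$

*Step 3: the approximated gradient.* By (5), (9) and (11), positions 2 and 4 of block $j$ together contribute

$$m^2\xi_j\big(\epsilon^4A_j\,g'(\xi_j\alpha)+\epsilon^4B_j\,v\,g''(\xi_j\alpha)+\mathcal O(\epsilon^5)\big)$$

to $-p_a/c$, while position 5 contributes nothing. To $-p_r/c$, position 5 contributes $\epsilon D_jg(\xi_j\alpha)+\mathcal O(\epsilon^2)$, while positions 2 and 4 contribute $\mathcal O(\epsilon^3)$. Summing over $j$ gives

$$-p_a=c\,\epsilon^2\big(A+vB+\mathcal O(\epsilon)\big),\qquad-p_r=c\,\epsilon\big(D+\mathcal O(\epsilon)\big).$$

Put $\widehat F(w)=-(\epsilon^{-7}p_a,\ \epsilon^{-6}p_r)$. Since $c=\epsilon^5(1+\mathcal O(\epsilon^2))$, it follows from (8) that, for large $m$,

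$$\|\widehat F(w)-F(\zeta)\|\le\mu\quad\text{on }\Phi.\tag{13}$$

As $\|F\|>\mu$ on $K$, the function $p$ has no zero in $\Phi$.

By (11) and (12), the blocks contribute $\mathcal O(\epsilon^2)$ to $p_c$. The tail contributes $m^6(g(c)-g(\epsilon^5))g'(c)+\mathcal O(m^6e^{-2m})$. For large $m$, the mean value theorem therefore gives

$$p_c=m^6\lambda(c-\epsilon^5)+\omega,\qquad\tfrac12\le\lambda\le1,\quad|\omega|\le\epsilon/2,\tag{14}$$

where $\lambda$ and $\omega$ depend on $w\in\Phi$.

*Step 4: the error.* Each residual in the tail is $\mathcal O(\epsilon^7)$, so the tail contributes $\mathcal O(\epsilon^8)$ to $E$. Let $E_0=\frac12\sum_{\text{blocks}}O(t)^2$, which does not depend on $w$. Expanding the squares and using (11) and (12), we obtain

$$E=E_0-c\sum_{\text{blocks}}O(t)y(t)+\mathcal O(\epsilon^8)=E_0-\epsilon^7vD+\mathcal O(\epsilon^8).$$

By (8), for large $m$,

$$|\epsilon^{-7}(E(w)-E_0)-H(\zeta)|\le\mu\quad\text{on }\Phi.\tag{15}$$

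*Step 5: the iteration.* Fix $m$ large enough for all the preceding statements and for $\epsilon^{11}\le h_0$. This fixes the training set. Put $\eta_0=\epsilon^6$, and let $0<\eta\le\eta_0$ and $w^0\in U$. If $w^k\in\Phi$, then (14) and $\eta m^6\le1$ imply

$$|c^{k+1}-\epsilon^5|\le(1-\eta m^6/2)\epsilon^7+\eta\epsilon/2=\epsilon^7.$$

By induction, $w^k\in\Phi$ whenever $\zeta^0,\dots,\zeta^k\in K$. Moreover, (4) gives $\zeta^{k+1}=\zeta^k+h\widehat F(w^k)$, with $h=\eta\epsilon^5\le h_0$. Thus (13) implies (7).

Lemma 8 now yields statement 1. Together with (15), it yields statement 2 with $E_\pm=E_0\pm\mu\epsilon^7$. Statement 2 contradicts (a) and (b). Finally,

$$\|\Delta w^k\|=\eta\|p(w^k)\|\ge\eta\min_\Phi\|p\|>0\quad\text{for all }k,$$

which contradicts (c) and (d). $\square$

**Proof of Theorem 4.** Let $L>0$ be a Lipschitz constant from Lemma 6, and write $p^k=p(w^k)$. Integrating $\nabla E$ along the segment from $w^k$ to $w^{k+1}$, which lies in $\Omega$, gives

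$$\big|E(w^{k+1})-E(w^k)+\eta\,\nabla E(w^k)\cdot p^k\big|\le\tfrac12L\eta^2\|p^k\|^2.\tag{16}$$

Under the hypotheses of part 1, this implies

$$E(w^k)-E(w^{k+1})\ge\eta(\gamma-L\eta/2)\|p^k\|^2,$$

with a positive coefficient. Since $E\ge0$, we get (a), (b) and $\sum_k\|p^k\|^2<\infty$, hence (c).

For (d) we use a classical argument (cf. [7, Section 14.1]). By (c) and the continuity of $p$, all accumulation points of the bounded sequence $\{w^k\}$ lie in the finite set $\Phi_0$. Surround the points of $\Phi_0$ by disjoint closed balls. The sequence eventually lies in their union, and its steps are eventually shorter than the gaps between them. It therefore remains in one ball, whose center is its only accumulation point and hence its limit.

For part 2, the other side of (16) gives (A4) with $\gamma=\beta-L\eta/2$.

For part 3, insert $\nabla E\cdot p=\|p\|^2+q\cdot p\ge\frac12\|p\|^2-\frac12\|q\|^2$ into (16). As $L\eta\le1/2$,

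$$\tfrac\eta4\|p^k\|^2\le E(w^k)-E(w^{k+1})+\tfrac\eta2\|q(w^k)\|^2.$$

Summing over $k<n$ gives the claim. $\square$

**Proof of Proposition 5.** Let $J_t=\partial y(t)/\partial w_1$ and $\bar u=\max_t\|u(t)\|$. By (1),

$$J_0=0,\qquad J_t=G'(s(t))\big(u(t)^T\otimes I_M+V_RJ_{t-1}\big).$$

Thus $\|J_t\|\le\kappa\bar u+\rho\|J_{t-1}\|$, and so $\|J_t\|\le\kappa\bar u/(1-\rho)$. With $d=(d(1),\dots,d(Q))^T$, formula (3) gives $\|q_1\|\le b\|d\|$, whereas $\|p_0\|=\|Yd\|\ge\sigma\|d\|$. Therefore

$$|q\cdot p|\le\frac b\sigma\|p_0\|\,\|p_1\|\le\frac b{2\sigma}\|p\|^2.$$

The claim follows from $\nabla E=p+q$. $\square$
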